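# Tests for a change in the volatility level of ergodic diffusion processes with unknown diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cusum test of Tonaki, Kaino and Uchida detects volatility changes at the rate $n^{-1/2}$ in every dimension $d$, given a parametric model for the diffusion coefficient. We ask whether the model can be dispensed with. For periodic diffusions observed with step $h$, we first show that a wrong model can make the test reject a true null hypothesis with probability tending to one. We then assume only that the diffusion matrix is $s$-Hölder. The rate $n^{-1/2}$ remains attainable if and only if $d\le2$ or $nh^{(2s+d)/(2s+2)}$ is bounded away from zero. When this quantity diverges and $s>1$, we construct a model-free statistic that is asymptotically equivalent to the original one. When it vanishes, we determine the minimax detection rate, which has three further regimes. The bounds match up to constants, apart from logarithmic factors in two cases.

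## 1. Introduction

Let $\{X_t\}_{t\ge0}$ be a $d$-dimensional diffusion process given by
$$
dX_t=b(X_t)\,dt+\sqrt{\alpha_t}\,a(X_t)\,dW_t,\qquad X_0=x_0, \tag{1.1}
$$
where $W$ is a standard Wiener process in $\mathbb R^d$ and $\alpha_t>0$ is a deterministic scalar. We call $\alpha_t$ the *level* of the volatility and $A=aa^{\mathsf T}$ its *shape*. The coefficients are periodic, so that $X$ modulo $\mathbb Z^d$ is ergodic at a constant level. The data are $\{X_{t_i}\}_{i=0}^n$, where $t_i=ih$, $h=h_n\to0$ and $T=nh\to\infty$. The problem is to decide whether the level changes.

Tonaki et al. (2020) use the cusum $T_n^\alpha$ of the squared increments, standardized by a fitted parametric diffusion matrix. Its null limit is the same in every dimension, and it detects changes of level larger than $n^{-1/2}$ (Tonaki et al., 2021). We ask how much of this is due to knowing the shape. If $A$ is unknown, larger increments may mean that the level has risen, or only that the process has moved to a place where $A$ is larger. To separate the two, the path after the change must come close to the path before it. The dimension should therefore matter.

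For an $s$-Hölder shape and $d\ge3$, we show that the answer is governed by
$$
\nu_n=nh^{(2s+d)/(2s+2)}.
$$
If $\nu_n\to\infty$ and $s>1$, then $T_n^\alpha$ can be reproduced asymptotically without a model. If $\nu_n\to0$, no test attains the rate $n^{-1/2}$, and we find the rate that replaces it. The requirement is thus a *lower* bound on $h$, opposite in direction to the customary $nh^2\to0$.

Parametric change point tests for the diffusion coefficient were studied by De Gregorio and Iacus (2008), Song and Lee (2009), Lee (2011) and Song (2020); see also Tonaki and Uchida (2021). Chen et al. (2005) and Mohr and Neumeyer (2019) allowed an unknown variance function in time series with a fixed time step. The latter assume smoothness greater than the dimension, and a mixing rate which cannot hold uniformly as $h\to0$. For high-frequency data, Corradi and Distaso (2004) tested whether a scalar volatility is a function of the state, and Hoffmann and Ray (2022) estimated a multidimensional diffusivity without change points. Bibinger et al. (2017) found the minimax rate for jumps of a volatility that is Hölder continuous in time. Applied to $A(X_t)$, their rate is no better than $h^{1/4}$, however smooth $A$ is. To our knowledge, neither the detection rate for (1.1) with unknown $A$ nor its dependence on the dimension has been obtained before.

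Section 2 contains the tests and the main results, Section 3 evaluates the rates in examples, and Section 4 gives the proofs.

## 2. Main results

Write $\Delta X_i=X_{t_i}-X_{t_{i-1}}$ and $y^{\otimes2}=yy^{\mathsf T}$, and let $\boldsymbol B^0$ be a standard Brownian bridge. Fix $s>0$, $K>1$ and $\epsilon_0\in(0,1/2)$, and put $\ell=\lceil s\rceil-1$. The $C^s$ norm is the sum of the sup norms of the derivatives of orders $0,\dots,\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$. The following conditions are in force throughout.

**[A1]** $A$ and $b$ are $\mathbb Z^d$-periodic.

**[A2]** $K^{-1}I_d\le A(x)\le KI_d$ for all $x$.

**[A3]** The entries of $A$ have $C^s$ norm at most $K$, and $b$ is bounded by $K$ and $K$-Lipschitz.

**[A4]** $h\to0$ and $T/\log n\to\infty$.

For $0<\vartheta\le1/2$, the hypotheses are
$$
H_0:\ \alpha_t\equiv1,\qquad
H_1(\vartheta):\ \alpha_t=\begin{cases}1,&t\le[nt^*]h,\\ 1+\delta,&t>[nt^*]h,\end{cases}
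$$
where $t^*\in[\epsilon_0,1-\epsilon_0]$ and $\vartheta\le|\delta|\le1/2$. Under both, $(A,b)$ ranges over all pairs satisfying **[A1]**–**[A3]**.

### 2.1. Test with a misspecified shape

Let $\tilde A$ be a working shape satisfying **[A1]**–**[A3]**, and set
$$
\tilde\eta_i=\operatorname{tr}\Big(\tilde A^{-1}(X_{t_{i-1}})\frac{(\Delta X_i)^{\otimes2}}h\Big),\qquad \hat\alpha_n=\frac1{dn}\sum_{i=1}^n\tilde\eta_i .
$$
For the model $\alpha\tilde A$, the statistic of Tonaki et al. (2020) with the quasi-likelihood estimator is
$$
T_n^\alpha(\tilde A)=\frac1{\hat\alpha_n\sqrt{2dn}}\max_{1\le k\le n}\Big|\sum_{i=1}^k\tilde\eta_i-\frac kn\sum_{i=1}^n\tilde\eta_i\Big|.
$$
Let $\mathcal L$ and $\mu$ be the generator and the invariant law on the torus under $H_0$. Put $g=\operatorname{tr}(\tilde A^{-1}A)$, let $u$ be a periodic solution of $\mathcal Lu=\mu(g)-g$, and set $V=\int\nabla u^{\mathsf T}A\nabla u\,d\mu$.

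**Theorem 1.** Fix $A$, $b$ and $\tilde A$. Under $H_0$,
$$
\sqrt h\,T_n^\alpha(\tilde A)\xrightarrow{d}\frac{\sqrt{dV/2}}{\mu(g)}\sup_{0\le t\le1}|\boldsymbol B^0(t)|.
$$
If $g$ is not constant, then $V>0$, and the test rejects with probability tending to one at every fixed critical value.

**Remark 1.** The test therefore cannot tell a change from a wrong shape. On a fixed time interval, related partial sums were used as goodness-of-fit statistics by Dette and Podolskij (2008). Theorem 1 shows that ergodic averaging does not remove the effect.

### 2.2. Tests with an unknown shape

Set
$$
r=h^{1/(2s+2)},\qquad \nu_n=Tr^{d-2}=nh^{(2s+d)/(2s+2)}.
$$
Let $R=R_n\to0$ be such that $1/R$ is an integer and $m=\lceil R^2/h\rceil\to\infty$. The grid $R\mathbb Z^d$ divides the torus into $R^{-d}$ *cells* $Q$. A *block* consists of $m$ consecutive increments. For an integer $L\ge3$, let
$$
N=\big[(n/L-n/\sqrt T)/m\big]\asymp T/R^2 .
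$$
The *segment* $I_l$, $1\le l\le L$, consists of the $N$ consecutive blocks ending at time $t_{[ln/L]}$. Each segment is preceded by an unused interval of length at least $\sqrt T-h$.

Let $\mathbf p(u)\in\mathbb R^D$ list the monomials in $u\in\mathbb R^d$ of degree at most $\ell$, starting with $1$. Given a block and a point $z$, put $u_i=(X_{t_{i-1}}-z)/R$ and
$$
G=\frac1m\sum_i\mathbf p(u_i)^{\otimes2},\qquad
S=\frac1m\sum_i\mathbf p(u_i)\frac{(\Delta X_i)^{\otimes2}}h,
$$
$$
w=\det G,\qquad v=\operatorname{tr}\big[(\operatorname{adj}(G)\,S)_1\big].
$$
The sums run over the block, $S$ is a $D$-vector with matrix entries, and $\operatorname{adj}$ is the adjugate. Thus $v/w$ is the local polynomial estimate of $\alpha\operatorname{tr}A(z)$. Unless stated otherwise, $z$ is the lower corner of the grid cube in which the block starts.

The first statistic imitates $T_n^\alpha(A)$. Let $\mathcal G_Q$ and $\mathcal S_Q$ be the sums of $G$ and $S$ over the blocks of $I_1$ starting in $Q$. Call $Q$ *good* if $\mathcal G_Q\ge c_0NR^dI_D$, where $c_0=c_0(d,s,K)>0$ is small. For a good cell put $\hat\tau_Q=\mathcal G_Q^{-1}\mathcal S_Q$.

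For a later block starting in a good cell $Q$, let $\hat A_i$ be the matrix $\mathbf p(u_i)^{\mathsf T}\hat\tau_Q$ with its eigenvalues truncated to $[K^{-1},K]$, and put
$$
y=\sum_i\operatorname{tr}\Big(\hat A_i^{-1}\frac{(\Delta X_i)^{\otimes2}}h\Big).
$$
Let $N_{l,Q}$ be the number of blocks of $I_l$ starting in $Q$, and $Y_{l,Q}$ the sum of their values $y$. Define
$$
\hat H_l=\sum_{Q\text{ good}}\frac{N_{2,Q}Y_{l,Q}-N_{l,Q}Y_{2,Q}}{N_{1,Q}},\qquad
\tilde T_{n,L}=\frac1{\sqrt{2dn}}\max_{2\le k\le L}\Big|\sum_{l=2}^k\hat H_l-\frac{k-1}{L-1}\sum_{l=2}^L\hat H_l\Big|.
$$

**Theorem 2.** Suppose that $d\le2$ or $\nu_n\to\infty$. Choose $R$ as above with $R/r\to0$ and, if $d\ge3$, with $TR^{d-2}\to\infty$. There is a sequence $L_n\to\infty$, not depending on $(A,b)$, such that under $H_0$
$$
\tilde T_{n,L_n}\xrightarrow{d}\sup_{0\le t\le1}|\boldsymbol B^0(t)|.
$$
If $s>1$, then also $\tilde T_{n,L_n}-T_n^\alpha(A)\xrightarrow{p}0$. Both statements hold uniformly in $(A,b)$.

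For $s>1$, the two tests consequently have the same limiting power against all contiguous alternatives.

When most cells are never visited, we use a second test. Take $R=1/[1/R_0]$, where
$$
R_0=\begin{cases}T^{-1/(d-2)},&d>2s+4\text{ and }\nu_n<1,\\ r,&\text{otherwise.}\end{cases}
$$
Let $\mathcal W_{l,Q}$ and $\mathcal V_{l,Q}$ be the sums of $w$ and $v$ over the blocks of $I_l$ starting in $Q$. Take $L\ge1/\epsilon_0$, put $L_0=[\epsilon_0L]$, and define
$$
U_l=\sum_Q\big(\mathcal W_{l,Q}\mathcal V_{L+1-l,Q}-\mathcal W_{L+1-l,Q}\mathcal V_{l,Q}\big),\qquad 1\le l\le L_0 .
$$
The test $\phi_{n,L}$ rejects if $U_1,\dots,U_{L_0}$ are all positive or all negative.

**Remark 2.** Sample splitting and second-order statistics of this kind are familiar from Robins et al. (2008). Matching through polynomial fits on cells appears in Holzmann and Meister (2024). Both papers treat independent observations. Here the design is strongly dependent and is driven by the same noise as the responses.

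### 2.3. Power and optimality

Put $\mathcal I_n=n$ if $d\le2$, and
$$
\mathcal I_n=n\,(1\wedge\nu_n)^{\gamma},\qquad \gamma=1\wedge\frac{2s+2}{d-2},\qquad\text{if }d\ge3 .
$$
The detection rate will be
$$
\rho_n=\min\big\{\mathcal I_n^{-1/2},\ h^{s/(2s+2)}\big\}.
$$
Let $\mathcal R_n(\vartheta)=\inf_\phi\{\sup_{H_0}E\phi+\sup_{H_1(\vartheta)}E(1-\phi)\}$, where the infimum is over all tests. Let $\mathcal R_n(\vartheta;t^*)\le\mathcal R_n(\vartheta)$ be the same risk when $t^*$ is fixed and known.

**Theorem 3.** For fixed $L$, $\limsup_n\sup_{H_0}E\phi_{n,L}\le2^{1-L_0}$. If
$$
r^{2s}\mathcal I_n\to\infty \tag{2.1}
$$
and $\vartheta_n/\rho_n\to\infty$, then $\inf_{H_1(\vartheta_n)}E\phi_{n,L}\to1$.

Condition (2.1) says that the first term in $\rho_n$ is of smaller order than the second. It always holds if $d\le4$ or $\liminf\nu_n>0$.

**Theorem 4.** Let $d\ne2s+4$ and $\vartheta_n/\rho_n\to0$. Then $\mathcal R_n(\vartheta_n;t^*)\to1$ for every $t^*$. If $d=2s+4$, the same is true provided that $(1+\log^+\nu_n^{-1})^{5/2}\,\vartheta_n/\rho_n\to0$.

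**Corollary 5.**

(i) If $\vartheta_n/\rho_n\to\infty$, then $\mathcal R_n(\vartheta_n;t^*)\to0$, and under (2.1) also $\mathcal R_n(\vartheta_n)\to0$. Without (2.1), $\mathcal R_n(\vartheta_n)\to0$ if $\vartheta_n\ge\rho_n(\log n)^{C_1}$, for some $C_1=C_1(d,s)$.

(ii) $\mathcal R_n(\vartheta_n)\to0$ for all sequences with $\sqrt n\,\vartheta_n\to\infty$ if and only if $d\le2$ or $\liminf\nu_n>0$.

**Remark 3.** For $d\ge3$ the rate can be interpreted as follows. One visit to a cell of side $R$ yields about $R^2/h$ increments. Its sampling error $\sqrt h/R$ equals the approximation error $R^s$ at $R=r$, and $\nu_n$ is the order of the number of visits to a cell of side $r$.

- If $\nu_n\ge1$, a typical cell is seen before and after the change, and $\rho_n=n^{-1/2}$.
- If $\nu_n<1$ and $d<2s+4$, one uses the fraction $\nu_n$ of the sample where the two paths nearly meet. This gives $(n\nu_n)^{-1/2}$.
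- If $\nu_n<1$ and $d>2s+4$, it is better to enlarge the cells until they are visited. This gives $T^{-1/2-(s+1)/(d-2)}$. With $N=R^{-d}$ nodes this is $N^{-1/2-s/d}$, the rate of randomized quadrature (Bakhvalov, 1959; see Azaïs et al., 2018, for quadrature along Markov chains).
- Comparing the two blocks adjacent to the change gives $r^s$. For $d\ge5$ and small $h$ this is the best option.

**Remark 4.** A logarithmic gap remains when $d=2s+4$ and $\nu_n\to0$, and when $t^*$ is unknown and (2.1) fails. The drift is unknown but is assumed not to change. The tests use the value of $s$.

## 3. Examples

**Example 1.** Tonaki et al. (2020) assume four derivatives in $x$ and simulate with $h=n^{-2/3}$. For $s=4$ and this step, $\nu_n=n^{(7-d)/15}$. By Theorem 2, the model can be dropped without asymptotic loss for $d\le6$. The rate is as follows, subject to Remark 4 for $d=12$ and $d\ge19$.

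| $d$ | $\le7$ | $8,\dots,12$ | $13,\dots,18$ | $\ge19$ |
|---|---|---|---|---|
| $\rho_n$ | $n^{-1/2}$ | $n^{-(22-d)/30}$ | $n^{-(d+8)/(6d-12)}$ | $n^{-4/15}$ |

**Example 2.** Let the shape be Lipschitz, so that $s=1$. In dimension three, the rate $n^{-1/2}$ is attainable exactly when $h\gtrsim n^{-4/5}$. For smaller $h$ the rate is $n^{-1}h^{-5/8}$. For $d\ge6$ we have $\nu_n\le nh^2$, so the rate $n^{-1/2}$ is unattainable under every design with $nh^2\to0$.

**Example 3.** Let $s=1$ and $d=7$. Then $\rho_n=T^{-9/10}$ throughout the range $T^{-18/5}\le h\le T^{-4/5}$. For a given horizon, raising the number of observations from $T^{9/5}$ to $T^{23/5}$ does not improve the detection rate.

## 4. Proofs

The constants $c,C>0$ depend only on $d,s,K,\epsilon_0,L$ and may change from line to line. Estimates are for large $n$, and all arguments apply along subsequences. We write $E_x^\alpha$ for the process started at $x$ with constant level $\alpha\in[1/2,3/2]$, $\mathscr G_i$ for the past at time $t_i$, $f=\operatorname{tr}A$, and $\Gamma_t(x)=t^{-d/2}e^{-c|x|^2/t}$. We use Landau's inequality on an interval of length one:
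$$
\|F^{(k)}\|_\infty\le C\big(\|F\|_\infty+\|F\|_\infty^{1/2}\|F^{(2k)}\|_\infty^{1/2}\big),\qquad k=1,2. \tag{4.1}
$$

**Lemma 1.** For $0<t\le1$ and $k=0,1,2$, the transition density satisfies
$$
|\partial_\alpha^kp_t^\alpha(x,y)|\le C\Gamma_t(x-y),\qquad p_t^\alpha(x,y)\ge ct^{-d/2}e^{-C|x-y|^2/t}. \tag{4.2}
$$
On the torus, the invariant density satisfies $c\le\mu_\alpha\le C$ and $\|\mu_\alpha-\mu_1\|_\infty\le C|\alpha-1|$. For all $t>0$, the periodized transition density satisfies
$$
\|\bar p_t^\alpha(x,\cdot)-\mu_\alpha\|_1\le Ce^{-ct},\qquad \|\bar p_t^\alpha(x,\cdot)-\mu_\alpha\|_\infty\le Ct^{-d/2}e^{-ct}. \tag{4.3}
$$

*Proof.* For $k=0$, (4.2) is the classical two-sided bound for bounded, Hölder continuous, uniformly elliptic coefficients (Friedman, 1964, Chapter 1; Menozzi et al., 2021).

The density is the sum of the parametrix series built from the Gaussian kernel $\Pi_\alpha$ with covariance $\alpha tA(y)$. This kernel is holomorphic in $\alpha$ on $\operatorname{Re}\alpha>0$. If $\mathcal L_\alpha$ is the generator at level $\alpha$, the bounds
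$$
|\Pi_\alpha|\le C\Gamma_t,\qquad |(\mathcal L_\alpha-\partial_t)\Pi_\alpha|\le Ct^{(s\wedge1)/2-1}\Gamma_t
$$
hold uniformly on compact subsets of that half-plane. The series therefore converges there to a holomorphic function bounded by $C\Gamma_t$. Cauchy's estimate gives the cases $k=1,2$.

Since $c\le\bar p_1^\alpha\le C$, Doeblin's argument gives the bounds on $\mu_\alpha$ and (4.3). Finally,
$$
\mu_\alpha-\mu_1=(\mu_\alpha-\mu_1)\bar p_1^1+\mu_\alpha(\bar p_1^\alpha-\bar p_1^1).
$$
The kernel $\bar p_1^1$ is a strict $L^1$ contraction on functions of integral zero. This gives the Lipschitz bound in $L^1$, and the same identity then gives it in $L^\infty$. ∎

We record two consequences of the assumptions. First, for $t\le1$ and $p\ge2$,
$$
\|X_t-x\|_{L^p}\le C\sqrt{pt},\qquad E_x^\alpha(\Delta X_1)^{\otimes2}/h=\alpha A(x)+O(h^{(s\wedge2)/2}). \tag{4.4}
$$
The second relation follows from Itô's formula and a Taylor expansion of $A$. Note that $h^{(s\wedge2)/2}\le r^s$.

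Second, consider segments on each of which, together with the preceding unused interval, the level is constant. Take each of them modulo integer translations. By (4.3), their joint law is within total variation distance $Ce^{-c\sqrt T}$ of the product of the stationary laws. We therefore treat such segments as independent and stationary.

**Lemma 2.** Under $H_0$, if $F$ is bounded and periodic with $\mu(F)=0$, then
$$
E\max_{k\le n}\Big|\sum_{i=1}^kF(X_{t_{i-1}})\Big|^2\le C\frac nh\|F\|_\infty^2 .
$$

*Proof.* By (4.3), $|EF(X_{t_i})F(X_{t_j})|\le C\|F\|_\infty^2e^{-c|i-j|h}$. This gives the bound for the full sum. The function $u(x)=\sum_{i\ge0}E_xF(X_{t_i})$ is bounded by $C\|F\|_\infty/h$, and the $k$th partial sum is a martingale plus $u(X_0)-u(X_{t_k})$. Apply Doob's inequality and $h^{-2}\le n/h$. ∎

A *block variable* $e$ is a function of $(X_{t_0},\dots,X_{t_m})$ that is invariant under common integer translations. Let $e_j$ be its shift by $jm$ steps, and let $Z_j=X_{t_{jm}}$ modulo $\mathbb Z^d$. Put $\Lambda_\beta=\sum_{k\ge1}k^{-\beta}e^{-ckR^2}$. This is $O(R^{2\beta-2})$, $O(\log n)$ or $O(1)$ according as $\beta<1$, $\beta=1$ or $\beta>1$. Hence
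$$
\chi_n:=\frac{\Lambda_{d/2}}{NR^d}=\begin{cases}o(1),&d\le2,\\ O\big(1/(TR^{d-2})\big),&d\ge3.\end{cases} \tag{4.5}
$$

**Lemma 3.** Let the process be stationary with constant level.

(i) If $E[e\,1_Q(Z_0)]=0$ for every cell $Q$, then $E\big(\sum_{j<N}e_j\big)^2\le CN\,Ee^2$.

(ii) If $\sup_xE_xe^2\le C$, the covariance matrix $\Sigma$ of the vector $\big(\sum_{j<N}e_j1_Q(Z_j)\big)_Q$ satisfies
$$
\max|\Sigma_{QQ'}|\le C(NR^d)^2\chi_n,\qquad \sum|\Sigma_{QQ'}|\le CNR^{-2},\qquad \sum\Sigma_{QQ'}^2\le CN^2R^d\Lambda_{d/4}^2 .
$$

The chain $(Z_j)$ needs about $R^{-2}$ steps to mix. Part (i) says that centring within each cell removes this factor.

*Proof.* (i) We use the resolvent method of Kipnis and Varadhan (1986). Put $F(x)=E_xe$. The variables $e_j-F(Z_j)$ are martingale differences, so it suffices to treat $\sum_jF(Z_j)$.

Let $P$ be the transition operator of $(Z_j)$ on $L^2(\mu_\alpha)$, and let
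$$
\mathcal E(u)=\langle u,(I-P)u\rangle=\tfrac12E\big(u(Z_1)-u(Z_0)\big)^2 .
$$
By (4.2), $\bar p_{mh}^\alpha\ge cR^{-d}$ on $Q\times Q$. Hence $\mathcal E(u)\ge c\sum_Q\int_Q(u-u_Q)^2d\mu_\alpha$, where $u_Q$ is the $\mu_\alpha$-mean of $u$ on $Q$. Since $F$ has mean zero on every cell,
$$
\langle F,u\rangle\le C\|F\|\,\mathcal E(u)^{1/2}.
$$
Solve $(1+N^{-1})u-Pu=F$. Then $N^{-1}\|u\|^2+\mathcal E(u)=\langle F,u\rangle$, so $\mathcal E(u)\le C\|F\|^2$ and $\|u\|^2\le CN\|F\|^2$. Now
$$
\sum_{j<N}F(Z_j)=\frac1N\sum_{j<N}u(Z_j)+u(Z_0)-u(Z_N)+\sum_{j<N}\big(u(Z_{j+1})-Pu(Z_j)\big).
$$
The last sum is a martingale whose increments have variance at most $2\mathcal E(u)$. Each term thus has second moment at most $CN\|F\|^2\le CN\,Ee^2$.

(ii) Put $\Sigma^k_{QQ'}=\operatorname{Cov}\big(e_01_Q(Z_0),e_k1_{Q'}(Z_k)\big)$. For $k\ge2$,
$$
\Sigma^k_{QQ'}=E\Big[e_01_Q(Z_0)\int_{Q'}\big(\bar p^\alpha_{(k-1)mh}(Z_1,y)-\mu_\alpha(y)\big)E_ye\,dy\Big].
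$$
By (4.3), and directly for $k=0,1$,
$$
\max|\Sigma^k_{QQ'}|\le CR^d(k+1)^{-d/2}e^{-ckR^2},\qquad \sum|\Sigma^k_{QQ'}|\le Ce^{-ckR^2}.
$$
The squared Frobenius norm of $\Sigma^k$ is at most the product of these bounds. Each of the three norms of $\Sigma$ is at most $2N$ times the sum over $k$ of the same norm of $\Sigma^k$. ∎

**Lemma 4.** Let $\tau_z$ be the vector of Taylor coefficients of $u\mapsto A(z+Ru)$ up to degree $\ell$, and put $e=v-\alpha f(z)w$. For the block $1,\dots,m$ under $E_x^\alpha$, the following hold.

(i) We have $S-\alpha G\tau_z=S'+S''$ with $E_x^\alpha S'=0$ and, for $p\ge2$,
$$
\|G\|_{L^p}\le C_p,\qquad \|S'\|_{L^p}\le C_pm^{-1/2},\qquad \|S''\|_{L^p}\le C_p(R^s+r^s).
$$
If $R\ge r$, then $\|e\|_{L^p}\le C_pR^s$. Here $C_p=C(p+|x-z|/R)^{C_2}$ with $C_2=C_2(d,s)$.

(ii) $P_x^\alpha(w\le\epsilon)\to0$ as $\epsilon\to0$, uniformly in $x,z,\alpha$ and large $n$. If $|x-z|\le\sqrt dR$, then $E_x^\alpha w\ge c$ and $E_x^\alpha G\ge cI_D$.

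(iii) If $|x-z|\le\sqrt dR$ and $R\ge r$, then $|\partial_\alpha E_x^\alpha w|\le C$ and $|\partial_\alpha E_x^\alpha e|\le CR^{s/2}$.

*Proof.* (i) Obtain $S'$ from $S$ by centring each $(\Delta X_i)^{\otimes2}$ at its conditional mean given $\mathscr G_{i-1}$. The bounds follow from Burkholder's inequality, (4.4), and
$$
|A(X_{t_{i-1}})-\mathbf p(u_i)^{\mathsf T}\tau_z|\le CR^s|u_i|^s .
$$
Moreover $e=\operatorname{tr}[(\operatorname{adj}(G)(S'+S''))_1]$, and $m^{-1/2}\le\sqrt h/R\le R^s$ when $R\ge r$.

(ii) Changing $z$ multiplies $\mathbf p(u_i)$ by a matrix of determinant one, so for the first claim we may take $z=x$. By the Cauchy–Binet formula,
$$
w=m^{-D}\sum_{i_1<\dots<i_D}\det\big[\mathbf p(u_{i_1}),\dots,\mathbf p(u_{i_D})\big]^2 .
$$
There are at least $cm^D$ tuples for which $i_1-1$ and all gaps are at least $m/(4D)$. For these, (4.2) bounds the density of $(u_{i_1},\dots,u_{i_D})$ by a fixed Gaussian function. The determinant is a nonzero polynomial. Its square therefore exceeds $\epsilon$ with probability at least $1-\omega(\epsilon)$, where $\omega(0+)=0$.

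By Markov's inequality, at least half of these squares exceed $\epsilon$ with probability at least $1-2\omega(\epsilon)$. On that event $w\ge c\epsilon/2$. The other claims follow from $w\ge0$, from $\lambda_{\min}(G)\ge w/\|G\|^{D-1}$, and from (i).

(iii) Both $w$ and $v$ are averages of polynomials in at most $D$ of the $u_i$ and at most one $\Delta X_i/\sqrt h$. The expectation of each such polynomial involves at most $D+1$ transition densities. By (4.2), $E_x^\alpha w$ and $E_x^\alpha e$ therefore have bounded first and second derivatives in $\alpha$. Since $|E_x^\alpha e|\le CR^s$, (4.1) gives the last bound. ∎

The next three lemmas are used for the lower bound. For a function $u$, put
$$
\langle u\rangle_x^2=\sup_ze^{-|z-x|/r}u(z)^2 .
$$

**Lemma 5.** Let $\varphi$ and $u$ be periodic $C^s$ functions with $\|\varphi\|_{C^s}<1$. Let $q_t(x,y)>0$ be the Lebesgue kernel of the semigroup $\mathcal P_t$ generated by $e^\varphi(\frac12\Delta-r^{-2})$ on $\mathbb R^d$. For $t\le h$, the derivative $\dot q_t(x,y)$ with respect to $\varphi$ in the direction $u$ exists, is continuous in $\varphi$, and satisfies
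$$
\int\frac{\dot q_t(x,y)^2}{q_t(x,y)}\,dy\le C\langle u\rangle_x^2 .
$$

*Proof.* The kernel is that of a killed diffusion, so $q_t\le C\Gamma_t$. The generator is self-adjoint and nonpositive on $L^2(e^{-\varphi}dx)$, with domain $H^2(\mathbb R^d)$. Write
$$
\partial_t^k\mathcal P_t=\mathcal P_{t/4}\,(\partial^k\mathcal P)_{t/2}\,\mathcal P_{t/4}.
$$
The spectral theorem and the $L^2$ bound on $q_{t/4}$ give $|\partial_t^kq_t|\le Ct^{-k-d/2}$ for $k\le4$.

By (4.1) with $k=2$, both $4q$ and $t^2|\partial^2q|$ are bounded on the time interval $[t/2,3t/2]$ by $M=C\Gamma_t(x-y)$. Hence
$$
0\le q_t+\epsilon\,t\partial_tq_t+\epsilon^2M/2\qquad\text{for }|\epsilon|\le1/2 .
$$
Taking $|\epsilon|=(q_t/M)^{1/2}$ with the appropriate sign, as in Glaeser's inequality, gives
$$
(\partial_tq_t)^2/q_t\le Ct^{-2}\Gamma_t . \tag{4.6}
$$

Let $\mathcal P^\epsilon$ correspond to $\varphi+\epsilon u$, put $u_\epsilon=e^{\epsilon u}-1$, and denote time derivatives by a prime. Duhamel's formula reads $\mathcal P_t^\epsilon-\mathcal P_t=\int_0^t\mathcal P_\sigma^\epsilon u_\epsilon\mathcal P'_{t-\sigma}\,d\sigma$. Integrating by parts on $[t/2,t]$, we get
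$$
\mathcal P_t^\epsilon-\mathcal P_t=\mathcal P^\epsilon_{t/2}u_\epsilon\mathcal P_{t/2}-\mathcal P_t^\epsilon u_\epsilon+\int_0^{t/2}\mathcal P_\sigma^\epsilon u_\epsilon\mathcal P'_{t-\sigma}\,d\sigma+\int_{t/2}^t(\mathcal P_\sigma^\epsilon)'u_\epsilon\mathcal P_{t-\sigma}\,d\sigma. \tag{4.7}
$$
By (4.6), the kernel of the right side is bounded by $C\|u_\epsilon\|_\infty\Gamma_t$. Thus $q_t$ is continuous in $\varphi$, and by (4.1) so is $\partial_tq_t$. By dominated convergence, $\dot q_t$ exists, is continuous in $\varphi$, and is the kernel of the right side of (4.7) with $(\mathcal P^\epsilon,u_\epsilon)$ replaced by $(\mathcal P,u)$.

Each integrand has a kernel of the form $\int k_1(x,z)u(z)k_2(z,y)\,dz$. The Cauchy–Schwarz inequality and the Chapman–Kolmogorov equation give
$$
\frac{\big(\int k_1uk_2\,dz\big)^2}{q_t(x,y)}\le\int\frac{k_1(x,z)^2}{q_\sigma(x,z)}\,u(z)^2\,\frac{k_2(z,y)^2}{q_{t-\sigma}(z,y)}\,dz .
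$$
The time derivative always falls on a factor whose time argument is at least $t/2$. By (4.6) and $\sigma\le h\le r^2$, the integral over $y$ is at most
$$
Ct^{-2}\int\Gamma_\sigma(x-z)u(z)^2dz\le Ct^{-2}\langle u\rangle_x^2 .
$$
The first two terms of (4.7) obey the same bound without the factor $t^{-2}$. Minkowski's inequality completes the proof. ∎

Let $d\ge3$, $N_*=\lceil6T/r^2\rceil$, $\kappa=(\ell+3)\sqrt d$ and $\mathcal X_j=2^{-j}\mathbb Z^d/\mathbb Z^d$. Write $|\cdot|_{\mathbb T}$ for distance on the torus. Let $Z^1$ and $Z^2$ be independent random walks from a common point. Each step is distributed as a Brownian motion at an independent exponential time of mean $r^2$. For $\iota=1,2$, let $\mathsf d_\iota(x)$ be the torus distance from $x$ to $\{Z_0^\iota,\dots,Z_{N_*}^\iota\}$. The next lemma is a first-moment intersection estimate of the type found in Lawler (1991).

**Lemma 6.** For $r\le R\le1$ and any fixed $c>0$,
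$$
\sum_{i,i'\le2N_*}E\,e^{-c|Z_i^1-Z_{i'}^2|_{\mathbb T}/R}\le C(R/r)^4(1+T^2R^{d-4}). \tag{4.8}
$$
If moreover $R=2^{-j}$, the number $M_j$ of points $x\in\mathcal X_j$ with $\mathsf d_1(x)\vee\mathsf d_2(x)\le6\kappa R$ satisfies
$$
EM_j\le C\big(1+\min\{R^{-d},T^2R^{d-4}\}\big). \tag{4.9}
$$

*Proof.* Put $l=\lceil R^2/r^2\rceil\le N_*$. The difference $Z_i^1-Z_{i'}^2$ is distributed as a Brownian motion at a sum of $k=i+i'$ exponential times. This sum is below $kr^2/2$ with probability at most $e^{-ck}$. Hence the summand is at most $C(R^d+(1+k/l)^{-d/2})$, and the sum is at most
$$
Cl^2\Big(T^2R^{d-4}+\sum_{1\le k\le CT/R^2}k^{1-d/2}\Big).
$$
The inner sum is $O(\sqrt T/R)$ for $d=3$, $O(\log n)$ for $d=4$, and $O(1)$ for $d\ge5$. This proves (4.8).

Suppose a walk has come within $6\kappa R$ of $x$. By Chebyshev's inequality, it spends on average at least half of its next $l$ steps within $7\kappa R$ of $x$. The probability that $x$ is counted in $M_j$ is therefore at most $4l^{-2}$ times the expected product of the numbers of such visits by the two walks up to time $2N_*$. A pair of points lies within $7\kappa R$ of at most $C$ points of $\mathcal X_j$, and of none if its distance exceeds $14\kappa R$. Now (4.9) follows from (4.8) and $M_j\le R^{-d}$. ∎

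Let $\psi\in C^{\ell+1}$ be the tensor-product cardinal B-spline of order $\ell+3$. For $x\in\mathcal X_j$, let $\psi_{j,x}$ be the periodization of $\psi(2^j(\cdot-x))$. At each level $j$, these functions are nonnegative, sum to one, and are supported within $\kappa2^{-j}$ of $x$. By the refinement equation, a spline of level $j-1$ is also a spline of level $j$. Its new coefficient at $x$ is a convex combination of its old coefficients at points within $\kappa2^{-j}$ of $x$.

Choose $J$ with $r\le2^{-J}<2r$. The following construction, a spline version of the extension of Whitney (1934), gives a function that equals $0$ near the first walk and $1$ near the second, except where they meet.

**Lemma 7.** There is a spline, depending measurably on the two walks,
$$
g=\sum_{x\in\mathcal X_J}g_{J,x}\psi_{J,x}=\sum_{j=1}^J\sum_{x\in\mathcal X_j}c_{j,x}\psi_{j,x},\qquad 0\le g_{J,x}\le1,\quad|c_{j,x}|\le1,
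$$
with the following properties.

(i) If $c_{j,x}\ne0$, then $\mathsf d_1(x)\vee\mathsf d_2(x)\le6\kappa2^{-j}$.

(ii) If $\mathsf d_1(z)=0$ and $\mathsf d_2(z)\ge10\kappa2^{-J}$, then $g_{J,x}=0$ for $|x-z|_{\mathbb T}\le\mathsf d_2(z)/20$. The same holds for $1-g_{J,x}$ with the walks interchanged.

*Proof.* Start from the zero spline at level $0$. Given the spline of level $j-1$, let $\tilde g_{j,x}$ be its coefficients at level $j$, and put
$$
g_{j,x}=\begin{cases}0,&\mathsf d_1(x)\le2\kappa2^{-j}<\mathsf d_2(x),\\ 1,&\mathsf d_2(x)\le2\kappa2^{-j}<\mathsf d_1(x),\\ \tilde g_{j,x},&\text{otherwise,}\end{cases}
\qquad c_{j,x}=g_{j,x}-\tilde g_{j,x}.
$$

(i) Suppose that $\mathsf d_1(x)\le2\kappa2^{-j}$ and $\mathsf d_2(x)>6\kappa2^{-j}$. This forces $j\ge2$. Every point within $\kappa2^{-j}$ of $x$ satisfies $\mathsf d_1\le2\kappa2^{-(j-1)}<\mathsf d_2$. Thus $\tilde g_{j,x}=0=g_{j,x}$. The case with the walks interchanged is symmetric, and (i) follows.

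(ii) Choose $1\le j\le J$ with $10\kappa2^{-j}\le\mathsf d_2(z)<20\kappa2^{-j}$. On the ball of radius $2\kappa2^{-j}$ around $z$ we have $g_{j,x}=0$. By (i), we also have $c_{j',x}=0$ there for all $j'>j$. Passing to level $j'$ shrinks the ball on which the coefficients vanish by at most $\kappa2^{-j'}$. The remaining radius is at least $\kappa2^{-j}>\mathsf d_2(z)/20$. The claim for $1-g_{J,x}$ is proved in the same way. ∎

**Proof of Theorem 1.** Both $E_x\tilde\eta_1$ and $h^{-1}E_x\int_0^hg(X_t)\,dt$ converge to $g(x)$ uniformly. Hence
$$
\tilde\eta_i-\frac1h\int_{t_{i-1}}^{t_i}g(X_t)\,dt
$$
is a martingale difference of bounded variance plus $F_h(X_{t_{i-1}})$, where $\|F_h\|_\infty\to0$. A cusum is unchanged when a constant is subtracted from each term. By Doob's inequality and Lemma 2, the cusum of these differences is $o_p(\sqrt{n/h})$.

Schauder theory gives $u\in C^2$. As in Bhattacharya (1982), Itô's formula yields
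$$
\int_0^t\big(g(X_\sigma)-\mu(g)\big)d\sigma=u(X_0)-u(X_t)+\int_0^t\nabla u(X_\sigma)^{\mathsf T}a(X_\sigma)\,dW_\sigma .
$$
By the martingale functional central limit theorem, this process at time $tT$, divided by $\sqrt T$, converges to a Brownian motion with variance $V$. The same decomposition gives $\hat\alpha_n\to\mu(g)/d$ in probability. The limit follows because $\sqrt T/h=\sqrt{n/h}$. If $V=0$, then $u$ is constant, and so is $g$. ∎

**Proof of Theorem 2.** Let $\eta_i$ be $\tilde\eta_i$ with $\tilde A=A$. Let $\zeta_j$ be the sum of $\eta_i-E[\eta_i|\mathscr G_{i-1}]$ over block $j$. We first show that, for fixed $L$ and $2\le l\le L$,
$$
\hat H_l=\sum_{j\in I_l}\zeta_j-\sum_{j\in I_2}\zeta_j+o_p(\sqrt n). \tag{4.10}
$$

*Proof of (4.10).* The case $l=2$ is trivial, so let $l\ge3$. We have $\chi_n\to0$ and $mr^{2s}\le2(R/r)^2\to0$. By Lemma 4(ii), $E\mathcal G_Q\ge2c_0NR^dI_D$ if $c_0$ is small. Lemma 3(ii) then gives $P(Q\text{ is not good})\le C\chi_n$.

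Put $\pi_l(Q)=1_{\{Q\text{ good}\}}N_{l,Q}/N_{1,Q}$. On a good cell, $N_{1,Q}=(\mathcal G_Q)_{11}\ge c_0NR^d$. Hence Lemma 3(ii) with $e=1$ gives
$$
E(\pi_l(Q)-1)^2\le C\chi_n,\qquad E[\pi_l(Q)^2\mid I_1]\le C1_{\{Q\text{ good}\}}, \tag{4.11}
$$
and the same bounds hold for $\pi_2$.

Let $\tau_Q$ be $\tau_z$ at the corner of $Q$. By Lemma 4(i),
$$
\mathcal S_Q-\mathcal G_Q\tau_Q=\sum_{j\in I_1}1_Q(Z_j)(S_j'+S_j'').
$$
The first part is a martingale with second moment at most $CNR^d/m$. By Lemma 3(ii) applied to $|S''|/r^s$, the second has second moment at most $Cr^{2s}(NR^d)^2$. Therefore
$$
\max_QE\big[1_{\{Q\text{ good}\}}|\hat\tau_Q-\tau_Q|^2\big]\le C\Big(\frac1{mNR^d}+r^{2s}\Big)=o(1/m). \tag{4.12}
$$

For a block starting in a good cell $Q$, write $y_j=md+\zeta_j+\varepsilon_j$. Truncation of eigenvalues is a contraction in the Frobenius norm and fixes $A(x)$. Together with (4.4), this gives
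$$
E[\varepsilon_j^2\mid I_1,Z_j]\le Cm^2\big(r^{2s}+|\hat\tau_Q-\tau_Q|^2\big). \tag{4.13}
$$
Let $\bar\varepsilon(Q)$ be the stationary mean of $\varepsilon_j$ given $I_1$ and $Z_j\in Q$. We regard functions of cells as functions on the torus. The constant $md+\bar\varepsilon(Q)$ cancels in $\hat H_l$, so
$$
\hat H_l=\sum_{j\in I_l}\pi_2(Z_j)\big(\zeta_j+\varepsilon_j-\bar\varepsilon(Z_j)\big)-\sum_{j\in I_2}\pi_l(Z_j)\big(\zeta_j+\varepsilon_j-\bar\varepsilon(Z_j)\big).
$$
In the first sum, condition on $I_1$ and $I_2$. The martingale $\sum(\pi_2(Z_j)-1)\zeta_j$ has second moment at most $CNm\chi_n=o(n)$. The block variable $\pi_2(Z_j)(\varepsilon_j-\bar\varepsilon(Z_j))$ is centred in every cell. By Lemma 3(i) and (4.11)–(4.13), its sum has second moment $o(Nm)=o(n)$. The second sum is treated in the same way. This proves (4.10).

Now put
$$
\mathcal M_n(t)=\frac1{\sqrt{2dn}}\sum_{i\le nt}\big(\eta_i-E[\eta_i|\mathscr G_{i-1}]\big).
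$$
The conditional variance of $\eta_i$ tends to $2d$ uniformly, and its fourth moment is bounded. Thus $\mathcal M_n$ converges to a standard Brownian motion along any sequence of pairs $(A,b)$. The unused intervals contain $o(n)$ increments, so (4.10) gives, uniformly in $(A,b)$,
$$
\tilde T_{n,L}=\max_{2\le k\le L}\Big|\mathcal M_n(\tfrac kL)-\mathcal M_n(\tfrac1L)-\tfrac{k-1}{L-1}\big(\mathcal M_n(1)-\mathcal M_n(\tfrac1L)\big)\Big|+o_p(1).
$$
By a diagonal argument, this remains true for some $L_n\to\infty$. Asymptotic equicontinuity then gives
$$
\tilde T_{n,L_n}=\sup_{0\le t\le1}|\mathcal M_n(t)-t\mathcal M_n(1)|+o_p(1),
$$
which proves the first claim.

If $s>1$, then (4.4) and Lemma 2 show that the cusum of $E[\eta_i|\mathscr G_{i-1}]$ is $O_p(\sqrt{n/h}\,h^{(s\wedge2)/2})=o_p(\sqrt n)$. Since $\hat\alpha_n\to1$ in probability, $T_n^\alpha(A)$ has the same expansion. ∎

**Proof of Theorem 3.** Each segment used by the test lies, with its preceding unused interval, on one side of the change. We may therefore take these segments independent and stationary. Under $H_0$, the $U_l$ are then independent. Each is symmetric, because exchanging its two segments changes its sign. This gives the level.

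Under $H_1(\vartheta_n)$, fix $l$ and mark the later segment with a prime. Let $z_Q$ be the corner of $Q$. With stationary expectations at level $\alpha$, put
$$
\lambda_Q(\alpha)=\frac{E[v1_Q(Z_0)]}{E[w1_Q(Z_0)]}=\alpha f(z_Q)+\frac{E[e1_Q(Z_0)]}{E[w1_Q(Z_0)]}.
$$
By Lemmas 1 and 4, the last fraction is $O(R^s)$. It changes by $O(|\delta|R^{s/2})$ between $\alpha=1$ and $\alpha=1+\delta$. Since $f\ge d/K$,
$$
\big(\lambda_Q(1+\delta)-\lambda_Q(1)\big)/\delta\ge c\qquad\text{for all }Q .
$$
Put $\mathcal E_Q=\mathcal V_Q-\lambda_Q(1)\mathcal W_Q$ and $\mathcal E_Q'=\mathcal V_Q'-\lambda_Q(1+\delta)\mathcal W_Q'$. Then
$$
U_l=\sum_Q\big(\lambda_Q(1+\delta)-\lambda_Q(1)\big)\mathcal W_Q\mathcal W_Q'+\sum_Q\big(\mathcal W_Q\mathcal E_Q'-\mathcal W_Q'\mathcal E_Q\big).
$$
The weights $\mathcal W_Q\mathcal W_Q'$ are nonnegative, and $\rho_n=\mathcal I_n^{-1/2}$ for large $n$ by (2.1). So $U_l$ has the sign of $\delta$ with probability tending to one, provided that
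$$
P\Big(\sum_Q\mathcal W_Q\mathcal W_Q'\ge cN^2R^d\Big)\to1, \tag{4.14}
$$
$$
E\Big(\sum_Q\mathcal W_Q\mathcal E_Q'\Big)^2+E\Big(\sum_Q\mathcal W_Q'\mathcal E_Q\Big)^2\le C(N^2R^d)^2/\mathcal I_n . \tag{4.15}
$$

*Proof of (4.14).* Both $E\mathcal W_Q$ and $E\mathcal W_Q'$ are of order $NR^d$, so the sum has mean of order $N^2R^d$. Its variance is
$$
(E\mathcal W)^{\mathsf T}\Sigma'(E\mathcal W)+(E\mathcal W')^{\mathsf T}\Sigma(E\mathcal W')+\operatorname{tr}(\Sigma\Sigma').
$$
By Lemma 3(ii), the variance divided by the squared mean is at most
$$
C\Big(\frac1T+\frac{\Lambda_{d/4}^2}{T^2R^{d-4}}\Big).
$$
For $d\le4$ this tends to zero by **[A4]**. For $d\ge5$ we need $T^2R^{d-4}\to\infty$. If $R_0=r$, this follows from $T^2r^{d-4}=r^{2s}n\nu_n\ge r^{2s}\mathcal I_n$ and (2.1). Otherwise $T^2R^{d-4}\asymp R^{-d}\to\infty$.

*Proof of (4.15).* Condition on the earlier segment and apply Lemma 3(i) to the later one. With Lemmas 4(i) and 3(ii), this gives
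$$
E\Big(\sum_Q\mathcal W_Q\mathcal E_Q'\Big)^2\le CNR^{2s+d}\sum_QE\mathcal W_Q^2\le C(N^2R^d)^2\,\frac{(R/r)^{2s+2}(1+\chi_n)}n .
$$
If $R_0=r$, the last fraction is $O(1/\mathcal I_n)$ by (4.5). Otherwise $\chi_n=O(1)$ and $R/r\asymp\nu_n^{-1/(d-2)}$, and the fraction is again $O(1/\mathcal I_n)$. The other term is symmetric. ∎

**Proof of Theorem 4.** If $d\le2$ or $\nu_n\ge1$, then $\rho_n=n^{-1/2}$. Take $A=I_d$, $b=0$ and $\delta=\vartheta_n$. The Kullback–Leibler divergence between the two Gaussian laws is at most $Cn\vartheta_n^2\to0$, which proves the claim. Passing to subsequences, we may assume from now on that $d\ge3$ and $\nu_n<1$.

We put a prior on the shape and integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). The direction of integration is the spline of Lemma 7, which depends on the data. To control this dependence, we add observations whose positions form random walks with a known step law.

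*The prior.* Choose $J_0\le J$ with $T^{-1/(d-2)}\le2^{-J_0}<2T^{-1/(d-2)}$. Put $\omega_j=(1+J-j)^{-2}+(1+|j-J_0|)^{-2}$ and
$$
b=0,\qquad A=e^\varphi I_d,\qquad \varphi=\sum_{j=0}^J\varepsilon_j\sum_{x\in\mathcal X_j}\theta_{j,x}\psi_{j,x},\qquad \varepsilon_j=c_1\omega_j2^{-js}.
$$
The $\theta_{j,x}$ are independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Denote their joint density by $\Pi(\theta)$. Since $\sum_j\omega_j\le C$, we have $\|\varphi\|_{C^s}\le Cc_1$. For small $c_1$, conditions **[A1]**–**[A3]** hold and $\|\varphi\|_{C^s}\le1/2$. Write the level after the change as $e^\beta$, with $0\le\beta\le\beta_n:=\log(1+\vartheta_n)$.

Let $X_0$ have the density $\mu_\varphi\propto e^{-\varphi}$ on $[0,1)^d$. Given $(\theta,X_0)$, the process $x_0+X_t-X_0$ follows (1.1) with a translated shape, which again satisfies **[A1]**–**[A3]**. It therefore suffices to show that the mixture laws of the increments at $\beta=0$ and $\beta=\beta_n$ are at total variation distance $o(1)$.

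The transition densities before and after the change are both symmetric with respect to $e^{-\varphi}dx$. The increments can thus be generated as follows. Draw $z_0$ from $\mu_\varphi$. Run two independent driftless diffusions $X^1,X^2$ from $z_0$, with diffusion matrices $e^{\varphi_1}I_d$ and $e^{\varphi_2}I_d$, where $\varphi_1=\varphi$ and $\varphi_2=\varphi+\beta$. Read $X^1$ backwards from the change point and $X^2$ forwards.

*The enlarged experiment.* Mark the path $X^\iota$ at random times $\sigma_1^\iota<\sigma_2^\iota<\cdots$ with intensity $r^{-2}e^{\varphi_\iota(X_t^\iota)}$. Put $\sigma_0^\iota=0$ and $Z_i^\iota=X^\iota_{\sigma_i^\iota}$. The process $X^\iota$ is a Brownian motion run with the clock $\int_0^te^{\varphi_\iota(X_\sigma^\iota)}d\sigma$. In that clock the marks form a Poisson process of rate $r^{-2}$. Hence, for all $(\theta,\beta)$, the sequences $Z^1$ and $Z^2$ are the walks of Lemma 6 started from $z_0$.

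Let $\mathcal D$ consist of $z_0$, the pairs $(\sigma_i^\iota,Z_i^\iota)_{i\le N_*}$, and the values of $X^\iota$ at all grid times up to $\sigma_{N_*}^\iota$, for $\iota=1,2$. Since $|\varphi_\iota|\le1$, we have $P(\sigma_{N_*}^\iota<T)\to0$ uniformly. Outside this event, the increments are a function of $\mathcal D$. Let $p_\beta(\mathcal D|\theta)$ be the density of $\mathcal D$ and $\bar p_\beta=\int p_\beta\Pi\,d\theta$. It is enough to prove that, uniformly in $\beta$,
$$
\int|\partial_\beta\bar p_\beta|\,d\mathcal D\le C/\rho_n, \tag{4.16}
$$
with the extra factor $(1+\log\nu_n^{-1})^{5/2}$ on the right if $d=2s+4$.

*The scores.* Suppose a path is observed at $x$ and the next grid time is $t\le h$ later. If no mark intervenes, the next observation $y$ has density $q_t(x,y)$. If a mark occurs first, after time $\sigma<t$, the pair $(\sigma,y)$ has density $q_\sigma(x,y)r^{-2}e^{\varphi_\iota(y)}$. Here $q$ is the kernel of Lemma 5 for $\varphi_\iota$.

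The density $p_\beta$ is the product of these factors and $\mu_\varphi(z_0)$, so it is positive and $C^1$ in $(\theta,\beta)$. By Lemma 5 and $h\le r^2$, one such step has Fisher information at most $C\langle u\rangle_x^2$ in the direction $u$.

A family of pointwise $C^1$ densities with locally bounded Fisher information is continuously differentiable in $L^1$, by the theorems of Scheffé and Vitali. We may therefore differentiate under the integral. In particular, the scores of the steps are martingale differences.

Let $\xi_i^\iota(u)$ be the sum of these scores over $(\sigma_i^\iota,\sigma_{i+1}^\iota]$. It is linear in $u$. Let $\mathscr F_i^\iota$ be generated by $\theta$, $z_0$, the whole other walk, and the observations of $X^\iota$ up to $\sigma_i^\iota$. We claim that
$$
E\big[\xi_i^\iota(\psi_{J,x})^2\mid\mathscr F_i^\iota\big]\le Cr^{-2s}e^{-c|x-Z_i^\iota|_{\mathbb T}/r}, \tag{4.17}
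$$
$$
E\big[\xi_i^\iota(\psi_{J,x})\mid\mathscr F_i^\iota,Z^\iota\big]=0. \tag{4.18}
$$

For (4.17), note that for $0<c\le1$,
$$
\langle\psi_{J,x}\rangle_y^2\le Ce^{-c|x-Z_i^\iota|_{\mathbb T}/r}e^{c|y-Z_i^\iota|/r}.
$$
The intensity of the marks is at least $e^{-1}r^{-2}$. For small $c$ and any starting point, it follows that
$$
E\big[e^{c|X_t^\iota-X_0^\iota|/r};\ \sigma_1^\iota>t\big]\le Ce^{(Cc^2-e^{-1})t/r^2}\le Ce^{-t/(3r^2)}.
$$
Summing over the grid times gives the factor $Cr^2/h=Cr^{-2s}$, and (4.17) follows.

For (4.18), recall that the conditional law of $Z_{i+1}^\iota$ given $\mathscr F_i^\iota$ does not depend on $\varphi_\iota$. Differentiating the expectation of a bounded function of $Z_{i+1}^\iota$ shows that the score is centred given $(\mathscr F_i^\iota,Z_{i+1}^\iota)$. The later steps of the walk are independent of $\mathscr F_{i+1}^\iota$, so they may be added to the conditioning.

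*Proof of (4.16).* Take $g$ and $c_{j,x}$ from Lemma 7, and put
$$
\nabla_g=\sum_{j,x}\varepsilon_j^{-1}c_{j,x}\,\partial_{\theta_{j,x}} .
$$
This operator differentiates with respect to $\varphi$ in the direction $g$. Its coefficients depend only on $\mathcal D$, and $\Pi$ vanishes on the boundary of its support. Hence $\int\nabla_g(p_\beta\Pi)\,d\theta=0$ for every $\mathcal D$. It follows that
$$
\int|\partial_\beta\bar p_\beta|\,d\mathcal D\le E\big|(\partial_\beta-\nabla_g)\log(p_\beta\Pi)\big|,
$$
where
$$
(\partial_\beta-\nabla_g)\log(p_\beta\Pi)=\sum_{i<N_*}\xi_i^2(1-g)-\sum_{i<N_*}\xi_i^1(g)+\big(g(z_0)-\mu_\varphi(g)\big)-\nabla_g\log\Pi .
$$
The third term is bounded by one.

Consider the second term. Since $g$ is a function of the walks, (4.18) shows that the variables $\xi_i^1(g)$ are orthogonal. By Lemma 7(ii),
$$
|\xi_i^1(g)|\le\sum_{x:\ |x-Z_i^1|_{\mathbb T}\ge\mathsf d_2(Z_i^1)/20-\kappa r}|\xi_i^1(\psi_{J,x})|.
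$$
The range of summation is $\mathscr F_i^1$-measurable. Minkowski's inequality and (4.17) give
$$
E\,\xi_i^1(g)^2\le Cr^{-2s}Ee^{-c\,\mathsf d_2(Z_i^1)/r}\le Cr^{-2s}\sum_{i'\le N_*}Ee^{-c|Z_i^1-Z_{i'}^2|_{\mathbb T}/r}.
$$
By (4.8) with $R=r$,
$$
E\Big(\sum_{i<N_*}\xi_i^1(g)\Big)^2\le Cr^{-2s}(1+T^2r^{d-4})=C(r^{-2s}+n\nu_n)\le C\rho_n^{-2}.
$$
The same argument applies to the first term, since $1-g=\sum_x(1-g_{J,x})\psi_{J,x}$.

For the last term, use $\mu_\varphi\le C$. The joint law of $\theta$ and the walks is at most $C$ times the law in which $z_0$ is uniform and independent of $\theta$. Under that law, the $c_{j,x}$ are independent of $\theta$. By Lemma 7(i) and (4.9),
$$
E(\nabla_g\log\Pi)^2\le C\sum_{j\le J}\varepsilon_j^{-2}EM_j\le C\sum_{j\le J}\omega_j^{-2}\big(2^{2js}+B_j\big),
$$
where $B_j=\min\{2^{j(2s+d)},\,T^22^{j(2s+4-d)}\}$.

Since $\omega_j^{-2}\le(1+J-j)^4$, the terms $2^{2js}$ contribute at most $Cr^{-2s}$. The sequence $B_j$ grows geometrically up to $J_0$. After that there are three cases.

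- If $d<2s+4$, it keeps growing geometrically, and it contributes $O(B_J)=O(n\nu_n)$.
- If $d>2s+4$, it decays geometrically. Using $\omega_j^{-2}\le(1+|j-J_0|)^4$, it contributes $O(B_{J_0})=O(n\nu_n^{(2s+2)/(d-2)})$.
- If $d=2s+4$, it stays of order $n\nu_n$. It contributes $O(n\nu_n(1+J-J_0)^5)$, and $J-J_0\le C(1+\log\nu_n^{-1})$.

In the first two cases the total is $O(r^{-2s}+\mathcal I_n)=O(\rho_n^{-2})$. In the third, the bound carries the stated logarithmic factor. This proves (4.16), and integrating over $\beta\in[0,\beta_n]$ proves the theorem. ∎

**Proof of Corollary 5.** (i) Every subsequence has a further subsequence along which either (2.1) holds or $r^{2s}\mathcal I_n$ is bounded. In the first case, apply Theorem 3 with $L$ arbitrarily large.

In the second case, $\rho_n\asymp r^s$. Take $R=r$; no cells are needed. For $m\le k\le n-m$, let $(w_-,v_-)$ and $(w_+,v_+)$ belong to the blocks $(k-m,k]$ and $(k,k+m]$, both with $z=X_{t_{k-m}}$. Put $D_k=w_-v_+-w_+v_-$. For $k=[nt^*]$ under $H_1$, and for every $k$ with $\delta=0$ under $H_0$,
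$$
D_k=\delta f(z)w_-w_++(w_-e_+-w_+e_-).
$$
By Lemma 4(i) and (4.4), the remainder has $L^p$ norm at most $Cp^{C_3}r^s$, where $C_3=C_3(d,s)$. By Lemma 4(ii), $1/(w_-w_+)=O_p(1)$.

If $t^*$ is known, rejecting when $|D_{[nt^*]}|>(\vartheta_nr^s)^{1/2}$ makes both errors tend to zero. If $t^*$ is unknown, taking $p=\log n$ shows that $\max_k|D_k|=O_p(r^s(\log n)^{C_3})$ under $H_0$. Rejecting when this maximum exceeds $r^s(\log n)^{C_3+1}$ proves the last claim with $C_1=C_3+2$.

(ii) If $d\le2$ or $\liminf\nu_n>0$, then $\rho_n\asymp n^{-1/2}$ and (2.1) holds, so (i) applies. Otherwise $d\ge3$ and $\nu_n\to0$ along a subsequence. Along it,
$$
(n\rho_n^2)^{-1}=\max\{\nu_n^\gamma,\ r^2/T\}.
$$
This tends to zero even after multiplication by $(1+\log\nu_n^{-1})^5$, because $\nu_n\ge r^{d-2}$. Hence there is a sequence $\vartheta_n$ with $\sqrt n\,\vartheta_n\to\infty$ to which Theorem 4 applies along that subsequence. ∎
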